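# A 3/2 Lower Bound for Replica Placement with Polynomial Capacity via Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arora et al. gave a constant factor approximation algorithm, with an additive constant, for replica placement on trees with distance constraints and polynomially bounded capacity. The known hardness factor of 3/2 comes from bin packing with exponentially large numbers, so it does not exclude even an approximation scheme in their model. We show that, unless P = NP, no ratio below 3/2 is achievable in that model either. This holds when the capacity is at most the number of nodes $|V|$ and an additive error of $|V|^{1-\varepsilon}$ is allowed. The bound relies on the factor-two hardness gap for vertex cover, which follows from the Unique Games Conjecture and is proved unconditionally in a 2026 preprint. Starting instead from the earlier gap of Khot, Minzer and Safra, the same reduction gives a factor of 1.035.

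**Keywords and phrases** Hardness of Approximation, Replica Placement, Vertex Cover

## 1 Introduction

Arora, Chakaravarthy, Gupta, Mukherjee and Sabharwal [2] showed that replica placement on trees can be solved with cost at most $c_1\cdot\mathrm{OPT}+c_2$, for constants $c_1$ and $c_2$. They remarked that their factor is large and can be reduced. In this paper, we prove a limit on how far it can be reduced.

**Replica Placement Problem.** We are given a rooted tree with node set $V$ and lengths on its edges, together with an integer capacity $W$. The leaves are called *clients*. A client $a$ has an integer *request* $r(a)\le W$ and a distance limit $d_{\max}(a)$. As in [2], the capacity $W$ is polynomially bounded in $|V|$.

A solution places replicas on a set of nodes. It assigns the whole request of each client $a$ to one replica, which must lie on the path from $a$ to the root and within distance $d_{\max}(a)$ of $a$. The replica may be on the leaf $a$ itself. No replica may receive a total request of more than $W$. The cost is the number of replicas, and OPT denotes the minimum cost.

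This is the *full cover* version. In the *partial cover* version, only a specified number of clients need be served. Our lower bounds are for the full cover version, and so they apply to both.

**Prior Work.** Benoit, Larchevêque and Renaud-Goud [4] gave a $(1+\Delta)$-approximation, where $\Delta$ is the largest number of children of a node. Arora et al. [2] obtained a constant factor by LP rounding, for partial cover as well. Aggarwal et al. [1] considered undirected networks of bounded treewidth.

On the negative side, Benoit et al. [4] showed that ratios below 3/2 are NP-hard to achieve, even on binary trees without distance limits. This factor is inherited from bin packing, where it is the gap between two and three bins given by the Partition problem. It needs exponentially large $W$. When $W$ is polynomially bounded, we can test whether $\mathrm{OPT}\le t$ for any fixed $t$, by trying all placements and running a dynamic program over the $t$ loads. The same test, combined with the asymptotic scheme of [7], gives a PTAS for bin packing with polynomial capacity. Thus bin packing supplies no constant hardness factor above 1 in the model of [2]. We are not aware of any earlier result that excludes a PTAS in this model.

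Barriers that come from Partition often drop when the numbers are small. In strip packing, for example, the 3/2 barrier gives way to a $(5/4+\varepsilon)$-approximation [8].

**Our Results and Discussion.** We show that the barrier does not drop for replica placement.

> **Main Result:** Given the factor-two hardness gap for vertex cover [11, 13], for every $\varepsilon>0$ it is NP-hard to find a solution of cost at most $(3/2-\varepsilon)\cdot\mathrm{OPT}+O(|V|^{1-\varepsilon})$. This holds even if all edges have unit length, $W\le |V|$, and all requests are within a factor $1+\varepsilon$ of each other.

Hence the constant $c_1$ of [2] cannot be brought below 3/2, whatever the value of $c_2$. Section 2 states exactly which vertex cover gap is needed. It also derives a factor of 1.035 from an older unconditional gap, which already excludes an asymptotic PTAS unless P = NP.

Unlike the instances of [4], ours use distance limits and nodes of large degree. We do not know whether a ratio of 3/2 can be attained.

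**Relationship to Other Reductions and Proof Techniques.** In our instances, every internal node needs a replica, and the clients are just numerous enough to give $k$ to each such node. A node that takes fewer than $k$ clients forces an extra replica on a leaf. We show that it is hard to tell whether almost no node fails in this way or about half of them must.

Using nearly equal sizes to fix the number of items in a bin is a standard device. Maack and Jansen [12] use it to exclude a PTAS for makespan scheduling with interval restrictions. For that objective, one overloaded machine creates the gap. Here one failed node costs only one replica, and it then has room to take awkward clients from many other nodes. The reduction must therefore keep working after almost half of the nodes have been given up.

We achieve this through an intermediate problem on bipartite graphs, in which groups of vertices share a limited supply of *levels*. We embed it in a tree shaped like a broom. The broom, with priorities that change monotonically along its paths, is borrowed from the APX-hardness proof for priority tree cover by Chakrabarty, Grant and Könemann [5]. The embedding requires the members of a bristle to have their neighbors in disjoint intervals of the handle. A solution could exploit this by treating those intervals differently. We prevent it by choosing the intervals at many scales and applying a telescoping argument.

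## 2 Overview of the Main Result

We say that $p\in(0,1/2]$ is a *hard density* if, for every fixed $0<\eta<p/2$, it is NP-hard to distinguish between the following cases for a graph on $m$ vertices:

- YES: some independent set has at least $(p-\eta)m$ vertices.
- NO: every independent set has at most $\eta m$ vertices.

The following facts are known.

- The density $p=1/2$ is hard. Khot and Regev [11] proved this under the Unique Games Conjecture, and the preprint [13, Theorem 1.1] proves it unconditionally. This is the factor-two gap for vertex cover.
- The density $p=1-1/\sqrt2$ is hard, by the work on 2-to-2 games [9, 6, 3, 10].

▶ **Theorem 1.** *Let $p$ be a hard density, let $\ell\ge1$ be an integer, let $0<\varepsilon<1$, and let*
$$1\le\rho<\frac{3/2-2^{-\ell-1}}{2-(1/2+p)^{\ell}}.$$
*Unless P = NP, no polynomial time algorithm for replica placement always finds a solution of cost at most $\rho\cdot\mathrm{OPT}+O(|V|^{1-\varepsilon})$. This holds even for full cover instances with unit edge lengths, $W\le|V|$, and all requests within a factor $1+\varepsilon$ of each other.*

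For $p=1/2$ the denominator is 1, and taking $\ell$ large gives the main result. For $p=1-1/\sqrt2$ and $\ell=1$, the bound is $5(\sqrt2-1)/2>1.035$.

The reduction has two stages, which meet at the following problem.

**Banded Graphs and Levellings.** Let $q\ge2$. A *$q$-banded graph* $H$ is a bipartite graph with sides $X$ and $Y$. Each side is partitioned into *groups* of exactly $q$ vertices, and the following hold.

- $Y=\{1,\dots,|Y|\}$, and each group of $Y$ consists of consecutive integers.
- Each $x\in X$ has a non-empty interval $\mathtt{Band}(x)\subseteq Y$ containing all its neighbors. Vertices in the same group of $X$ have disjoint bands.

A *levelling* discards some vertices and gives each retained vertex $v$ a level $\lambda(v)\in\{0,\dots,q-1\}$, subject to two conditions:

- **(L1)** No positive level is used twice in a group.
- **(L2)** If $xy$ is an edge and both ends are retained, then $\lambda(x)+\lambda(y)\ge q-1$.

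Let $\mathtt{loss}(H)$ be the least number of vertices discarded by a levelling. We write $N=|X|+|Y|$. Discarding the smaller side shows that $\mathtt{loss}(H)\le N/2$.

**Stage 1: From Independent Sets to Levellings.** This stage shows that the trivial bound of $N/2$ is hard to beat, even when the loss is close to zero.

▶ **Lemma 2.** *Fix integers $\ell\ge1$, $q=2^\ell$ and $D\ge q$, and let $\kappa=\ell q^{2D+6}$. Let $G$ be a graph on $2n$ vertices, given with a perfect matching, whose largest independent set has size $\alpha n$. In polynomial time, we can construct a $q$-banded graph $H$ with $N\ge D$ vertices such that*
$$(1-\kappa\alpha)\Big(1-\frac qD\Big)\frac{q-1}{2q}\ \le\ \frac{\mathtt{loss}(H)}{N}\ \le\ 1-\Big(\frac{1+\alpha}{2}\Big)^{\ell}.$$

**Stage 2: From Levellings to Replica Placement.** This stage is exact: each discarded vertex corresponds to one extra replica.

▶ **Lemma 3.** *Fix $q\ge 2$ and $\varepsilon>0$. In polynomial time, we can convert any $q$-banded graph $H$ with $N$ vertices into a replica placement instance with*
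$$\mathrm{OPT}=N+1+\mathtt{loss}(H).$$
*The instance has unit edge lengths, $W=N^{O(q)}$, and all requests within a factor $1+\varepsilon$ of each other.*

**Overall Reduction.** The two lemmas are proved in Sections 3 and 4. Here we derive Theorem 1 from them. Let $q=2^\ell$. The constants $D$ and $\eta$ are chosen below.

Given a graph on $m$ vertices that falls under the YES case or the NO case, compute a maximal matching. The unmatched vertices are independent, so we answer YES if there are more than $\eta m$ of them. Otherwise, delete them. The remaining graph $G$ has a perfect matching and $2n$ vertices, where $(1-\eta)m\le 2n\le m$. In the YES case $\alpha\ge 2p-4\eta$, and in the NO case $\alpha\le4\eta$.

Apply Lemmas 2 and 3. We get $\mathrm{OPT}\le A_1N$ in the YES case and $\mathrm{OPT}\ge A_2N$ in the NO case, where
$$A_1=2-\Big(\frac12+p-2\eta\Big)^{\ell}+\frac1D,\qquad A_2=1+(1-4\kappa\eta)\Big(1-\frac qD\Big)\frac{q-1}{2q}.$$
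By the assumption on $\rho$, we can choose first $D$ large and then $\eta$ small so that $A_2>\rho A_1$.

Suppose the instance has $\nu$ nodes. Join $T$ copies of it under a new root, which is beyond the distance limit of every client in the construction of Section 4. This multiplies the optimum by $T$ and gives $|V|=T\nu+1$. A polynomially large $T$ ensures that $W\le|V|$ and that the additive term $O(|V|^{1-\varepsilon})$ is less than $(A_2-\rho A_1)TN$. An algorithm as in the theorem then returns a cost below $A_2TN$ in the YES case, which is impossible in the NO case. This proves Theorem 1. ◀

## 3 Banded Graphs: Proof of Lemma 2

Name the vertices of $G$ as $(c,0)$ and $(c,1)$, for $c\in[n]$, so that these pairs form the perfect matching. A *class* is a tuple $C=(c_1,\dots,c_\ell)\in[n]^\ell$, and a *pattern* is a vector $\beta\in\{0,1\}^\ell$. The *word* $(C,\beta)$ is the sequence of vertices $(c_1,\beta_1),\dots,(c_\ell,\beta_\ell)$. Two words are *adjacent* if their $i$-th vertices are adjacent in $G$ for every $i$.

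We also regard the $q$ patterns as the letters of an ordered alphabet. An *address* is a string of at most $D$ letters. Every vertex of $H$ will have a word and an address. For each class $C$, we create the following groups.

- For each address $s$ of length $D$, create $D$ groups in $Y$. Each has one vertex for every pattern $\beta$, with word $(C,\beta)$ and address $s$.
- For each address $s$ of length $j$, where $0\le j<D$, create $q^{D-j}$ groups in $X$, said to be *based at* $s$. Each has one vertex for every pattern $\beta$, with word $(C,\beta)$ and address $s\beta$.

Number $Y$ in lexicographic order of addresses, keeping each group consecutive. Let $\mathtt{Band}(x)$ consist of the vertices of $Y$, from all classes, whose address begins with the address of $x$. The bands are non-empty intervals, and they are disjoint within each group. Join $x$ to $y$ if $y\in\mathtt{Band}(x)$ and their words are adjacent.

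Each class has $\Gamma=Dq^D$ groups on each side. So $H$ is a $q$-banded graph with $N=2q\Gamma n^\ell$ vertices.

**Upper Bound.** Let $I$ be an independent set of size $\alpha n$. Give a vertex with word $(v_1,\dots,v_\ell)$ the level
$$\sum_{i:\ v_i\notin I}2^{i-1}.$$
For two adjacent words and any $i$, at least one of the two $i$-th vertices is outside $I$. So their levels add up to at least $q-1$, and (L2) holds. To satisfy (L1), retain in each group one vertex for each level that occurs.

The set $I$ contains exactly one vertex from each of $\alpha n$ matched pairs and misses the other pairs. If $g$ coordinates of a class name pairs that meet $I$, then each of its groups has $2^g$ distinct levels. For a uniformly random class, the expectation of $2^g$ is $(1+\alpha)^\ell$. Hence the fraction of vertices retained is $((1+\alpha)/2)^\ell$.

**Lower Bound.** Fix any levelling. A *witness* for a class $C$ is a pair of retained vertices $x\in X$ and $y\in\mathtt{Band}(x)$, both of class $C$, with $\lambda(x)+\lambda(y)<q-1$. A class with no witness is *clean*. Inside a clean class, then, (L2) holds for all retained pairs allowed by the bands, whether or not they are edges.

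We first show that most classes are clean. The proof adapts a partition argument used for independent sets in categorical graph products (see Tóth [14]).

▶ **Lemma 4.** *At most $\kappa\alpha n^\ell$ classes are not clean.*

**Proof.** The *type* of a witness records the address, pattern and level of each of its two vertices. There are fewer than $q^{D+1}$ addresses, and so at most $q^{2D+6}$ types. Fix a type, with pattern $\beta$ for $x$ and pattern $\beta'$ for $y$. Let $\mathcal C_0$ be the set of classes with a witness of this type. It suffices to show that $|\mathcal C_0|\le\ell\alpha n^\ell$.

We observe that
$$\text{no } C,C'\in\mathcal C_0 \text{ have } (C,\beta) \text{ adjacent to } (C',\beta'). \tag{1}$$
Otherwise, take $x$ from the witness of $C$ and $y$ from the witness of $C'$. Membership in a band depends only on addresses, so $xy$ would be an edge violating (L2).

For $i=1,\dots,\ell$, define $\mathcal C_i\subseteq\mathcal C_{i-1}$ as follows. A class $C\in\mathcal C_{i-1}$ is kept if it has a *partner* $C'\in\mathcal C_{i-1}$, meaning that $C'$ agrees with $C$ outside coordinate $i$ and $(c_i,\beta_i)$ is adjacent to $(c'_i,\beta'_i)$. We allow $C'=C$.

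If $\beta_i\ne\beta_i'$, the matching edge makes every class its own partner, and nothing is removed. If $\beta_i=\beta'_i$, fix the coordinates other than $i$. Over the removed classes with these coordinates, the vertices $(c_i,\beta_i)$ form an independent set, so there are at most $\alpha n$ of them. In both cases, $|\mathcal C_{i-1}\setminus\mathcal C_i|\le\alpha n^\ell$.

It remains to show that $\mathcal C_\ell$ is empty. Suppose $C^\ell\in\mathcal C_\ell$. For $i=\ell,\dots,1$, let $C^{i-1}\in\mathcal C_{i-1}$ be a partner of $C^i$ in step $i$. Coordinate $i$ can change only between $C^i$ and $C^{i-1}$. Hence $(C^\ell,\beta)$ is adjacent to $(C^0,\beta')$, contradicting (1). ◀

We next show that a clean class loses almost half of its vertices when $q$ and $D/q$ are large.

▶ **Lemma 5.** *A clean class has at least $\Gamma(q-1)(1-q/D)$ discarded vertices.*

**Proof.** We consider only vertices of this class. For an address $s$, let $\tau(s)$ be the least level of a retained vertex of $Y$ whose address begins with $s$. If there is no such vertex, let $\tau(s)=q-1$. Then $\tau(s\beta)\ge\tau(s)$ for every letter $\beta$. Let $t_j$ be the average of $\tau$ over the addresses of length $j$, so that
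$$0\le t_0\le t_1\le\dots\le t_D\le q-1.$$

By (L1), for every $\theta\in\{0,\dots,q-1\}$,
$$\text{a group retains at most } q-\theta \text{ vertices of level at least } \theta. \tag{2}$$
In a group of $Y$ with address $s$, all retained levels are at least $\tau(s)$. By (2), the group has at least $\tau(s)$ discarded vertices. So side $Y$ has at least $\Gamma t_D$ discarded vertices.

Now consider a group of $X$ based at $s$, and put $\theta=q-1-\tau(s)$. By (2), at least $\theta$ of its vertices are either discarded or retained with level below $\theta$. Since the class is clean, a retained vertex with address $s\beta$ has level at least $q-1-\tau(s\beta)$. Its level can therefore be below $\theta$ only if $\tau(s\beta)\ge\tau(s)+1$. So the number of discarded vertices in the group is at least
$$q-1-\tau(s)-\sum_{\beta}\big(\tau(s\beta)-\tau(s)\big).$$
For each $j<D$, there are $q^D$ groups based at addresses of length $j$, spread equally over these addresses. Thus the number of discarded vertices on side $X$ is at least
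$$q^D\sum_{j=0}^{D-1}\big(q-1-t_j-q(t_{j+1}-t_j)\big)\ \ge\ \Gamma(q-1-t_D)-q^D\cdot q(q-1).$$
Adding the bounds for the two sides proves the lemma. ◀

Every class has $2q\Gamma$ vertices. Lemmas 4 and 5 therefore give the lower bound in Lemma 2.

## 4 Broom Instances: Proof of Lemma 3

**The Tree.** The internal nodes are the $N$ vertices of $H$ and one more node, called the *hub*. The vertices of $Y$ form the handle of the broom: node 1 is the root, node $y+1$ is a child of node $y$, and the hub is a child of node $|Y|$.

Each group of $X$ forms a bristle. List its members as $x_1,\dots,x_q$ in increasing order of their bands. Make $x_q$ a child of the hub, and make $x_i$ a child of $x_{i+1}$ for $i<q$. Every group of $H$ is now a vertical path in the tree.

We specify a client by a *range* and a *discount*. The range is a vertical path of internal nodes. The client is a leaf attached to the lowest node of its range, and its distance limit is the number of nodes in the range. As all edges have unit length, the client can be served exactly at its own leaf and at the nodes of its range. A client with discount $\delta$ has request $B-\delta$, where $B$ is a large number chosen below.

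**The Clients.** Let $M=20N^3$ and $P=M^{2q}$. Give each vertex of $H$ a *base* $b(\cdot)$ and a *unit* $U(\cdot)$:
$$b(y)=2yP,\qquad U(y)=P\qquad(y\in Y),$$
$$b(x)=\big(2\min\mathtt{Band}(x)-1\big)P,\qquad U(x)=PM^q\qquad(x\in X).$$
The *surplus* at $v$ of a client with discount $\delta$ is $\delta-b(v)$. There are four kinds of clients.

1. *Edge clients.* For each edge $xy$ and each $i\in\{1,\dots,q-1\}$, create a *bundle* of $M^{q+i}$ clients. Their range is the path from $x$ to $y$, and their discount is $2yP+M^{2(q-i)}$. We call $x$ and $y$ the *ends* of the bundle. The bundle has *rank* $i$ at $x$ and rank $q-i$ at $y$. Let $S(v)$ be the total surplus at $v$ of all bundles having $v$ as an end.

2. *Tokens.* For each group and each $j\in\{1,\dots,q-1\}$, create one client, called token $j$. Its range is the group, and its discount is $4N^3UM^j$, where $U$ is the common unit of the group's members.

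   Define $k$ so that the total number of edge clients and tokens is $k-1$. Note that $k\ge2$.

3. *Spares.* For each $v\in X\cup Y$, create $k-1$ clients with discount $b(v)$. Their range is the path between $v$ and the hub.

   Let $Z$ be the maximum of all discounts defined so far and all the numbers $kb(v)+S(v)$.

4. *Anchors.* For each internal node, create one client whose range is that node alone. The anchor of the hub has discount $Z$. The anchor of $v\in X\cup Y$ has discount $Z-(k-1)b(v)-S(v)$.

There are $(k-1)+N(k-1)+(N+1)=k(N+1)$ clients, and all discounts lie in $[0,Z]$. Set
$$B=(k+\lceil1/\varepsilon\rceil)Z,\qquad W=kB-Z.$$
The requests are positive, at most $W$, and within a factor $1+\varepsilon$ of each other. All numbers, including the number of clients, are $N^{O(q)}$.

Since $B>kZ$, we have $(k-1)B\le W<(k+1)(B-Z)$. So any $k-1$ clients fit on one replica, and no $k+1$ clients do. A set of exactly $k$ clients fits if and only if its discounts add up to at least $Z$.

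We say that a client *belongs* to $v\in X\cup Y$ if it is the anchor of $v$, a token of the group of $v$, or a member of a bundle having $v$ as an end. The next lemma shows that a node gains nothing from the other clients that can reach it. This is where the bands are used.

▶ **Lemma 6.** *Let $v\in X\cup Y$ and $U=U(v)$.*

*(a) A client that has $v$ in its range but does not belong to $v$ has surplus at most $0$ at $v$.*

*(b) A bundle of rank $j$ at $v$ has total surplus between $UM^j$ and $2NUM^j$ at $v$.*

*(c) Token $j$ of the group of $v$ has surplus between $2N^3UM^j$ and $4N^3UM^j$ at $v$.*

*(d) The anchor of $v$ has surplus $Z-kb(v)-S(v)\ge0$ at $v$.*

**Proof.** Note that an edge client of $xy$ has discount between $2yP$ and $(2y+1)P$.

(a) Suppose $v\in Y$. The client is either a spare of some $y\le v$ in $Y$, or an edge client with an end $y<v$. In both cases its discount is at most $2vP=b(v)$.

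Now suppose $v=x_i$ in a bristle $x_1,\dots,x_q$. The client may be a spare of some $x_j$ with $j\le i$, and then its discount is $b(x_j)\le b(x_i)$. Otherwise it is an edge client of some $x_jy$ with $j<i$. Then $y\le\min\mathtt{Band}(x_i)-1$, and its discount is at most $(2y+1)P\le b(x_i)$.

(b) Consider bundle $i$ of the edge $xy$. Its total surplus at $y$ is $M^{q+i}M^{2(q-i)}=PM^{q-i}$. At $x$, each of its $M^{q+i}$ clients has surplus between $P$ and $2NP$, because $\min\mathtt{Band}(x)\le y\le N$.

(c) This follows from $0\le b(v)\le2NP\le 2N^3UM^j$.

(d) This follows from the choice of $Z$. ◀

**From a Levelling to a Solution.** Consider a levelling that discards $L$ vertices. Place a replica on each of the $N+1$ internal nodes, and assign the clients tentatively as follows.

- Each anchor goes to its own node.
- Each retained vertex of level $j\ge1$ receives token $j$ of its group. This is possible by (L1). The remaining tokens go to arbitrary nodes of their groups.
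- Each bundle goes entirely to one of its ends $x,y$. If $x$ is discarded, or if $\lambda(x)$ is at least the rank of the bundle at $x$, it goes to $y$. Otherwise it goes to $x$.
- A vertex $v$ that has received $s_v$ edge clients and tokens keeps $k-1-s_v$ of its spares and sends the other $s_v$ to the hub.

Since $\sum_v s_v=k-1$, every internal node now has exactly $k$ clients. The hub is within capacity, because its anchor alone has discount $Z$.

We claim that a retained vertex $v$ misses only bundles of rank at most $\lambda(v)$ at $v$. For $v\in X$, this is immediate from the rule. Suppose that a retained $y\in Y$ misses a bundle of rank $q-i$ at $y$. Then the other end $x$ is retained and $\lambda(x)\le i-1$. By (L2), $\lambda(y)\ge q-i$, as claimed.

A vertex of level 0 therefore misses no bundle. A vertex $v$ of level $j\ge1$ is an end of at most $N(q-1)\le N^2$ bundles. By Lemma 6(b), those it misses have total surplus at most $2N^3U(v)M^j$. By Lemma 6(c), token $j$ makes up for them, and any further tokens have positive surplus. Its spares have surplus zero.

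So at every retained vertex $v$, the $k-1$ clients other than the anchor have total surplus at least $S(v)$. Together with the anchor, the discounts add up to at least $Z$, and $v$ is within capacity.

Finally, for each discarded vertex, move its anchor to a new replica on the anchor's own leaf. The remaining $k-1$ clients fit. This gives a feasible solution of cost $N+1+L$.

**From a Solution to a Levelling.** Consider any feasible solution. Let $n_v\le k$ be the number of clients served at an internal node $v$, and call $v$ *full* if $n_v=k$. Let $o_v=1$ if $v$ has a replica, and $o_v=0$ otherwise. Exactly $\sum_v(k-n_v)$ clients are served at their own leaves, so the cost is at least
$$\sum_{v\text{ internal}}(o_v+k-n_v).$$
A full node contributes 1 to this sum. Any other node contributes at least 2, whether or not it has a replica, since $k\ge2$. Discard the vertices of $H$ that are not full, and let $L$ be their number. The cost is then at least $N+1+L$.

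For a full vertex $v$, let $\lambda(v)$ be the largest $j$ such that $v$ serves token $j$ of its group. If it serves no token, let $\lambda(v)=0$. Each token is served only once, so (L1) holds.

To verify (L2), note that the $k$ clients at a full vertex $v$ have total surplus at least $Z-kb(v)$. By Lemma 6(d), the anchor supplies at most $Z-kb(v)-S(v)$ of this, whether or not it is served at $v$. By Lemma 6(a), clients that do not belong to $v$ supply nothing positive. Hence
$$\text{the tokens and edge clients that belong to } v \text{ and are served at } v \text{ have total surplus at least } S(v). \tag{3}$$

Suppose that $xy$ is an edge with both ends full and $\lambda(x)+\lambda(y)\le q-2$. Consider its bundle with $i=\lambda(x)+1$. At each end, the rank of this bundle exceeds the level of that end. One of the two ends, say $v$, serves at most half of the bundle. Write $j=\lambda(v)$ and $U=U(v)$. By Lemma 6(b), the edge clients counted in (3) have total surplus at most
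$$S(v)-\tfrac12UM^{j+1}=S(v)-10N^3UM^j.$$
By Lemma 6(c), the tokens served at $v$ have total surplus at most
$$4N^3U\sum_{h=1}^{j}M^h\le8N^3UM^j.$$
The two bounds add up to less than $S(v)$, contradicting (3).

Thus (L2) holds, and $L\ge\mathtt{loss}(H)$. Together with the previous direction, this gives $\mathrm{OPT}=N+1+\mathtt{loss}(H)$ and proves Lemma 3. ◀

## References

1. A. Aggarwal, V. T. Chakaravarthy, N. Gupta, Y. Sabharwal, S. Sharma, and S. Thakral. Replica placement on bounded treewidth graphs. In *WADS*, 2017.
2. S. Arora, V. T. Chakaravarthy, N. Gupta, K. Mukherjee, and Y. Sabharwal. Replica placement via capacitated vertex cover. In *FSTTCS*, pages 263–274, 2013.
3. B. Barak, P. Kothari, and D. Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. In *ITCS*, 2019.
4. A. Benoit, H. Larchevêque, and P. Renaud-Goud. Optimal algorithms and approximation algorithms for replica placement with distance constraints in tree networks. In *IPDPS*, pages 1022–1033, 2012.
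5. D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. In *IPCO*, 2010.
6. I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In *STOC*, 2018.
7. W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.
8. K. Jansen and M. Rau. Closing the gap for pseudo-polynomial strip packing. In *ESA*, 2019.
9. S. Khot, D. Minzer, and M. Safra. On independent sets, 2-to-2 games, and Grassmann graphs. In *STOC*, 2017.
10. S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198(1), 2023.
11. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3):335–349, 2008.
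12. M. Maack and K. Jansen. Inapproximability results for scheduling with interval and resource restrictions. In *STACS*, 2020.
13. OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.
14. Á. Tóth. Answer to a question of Alon and Lubetzky about the ultimate categorical independence ratio. *Journal of Combinatorial Theory, Series B*, 108, 2014.
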